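# On Optimal Gramians for Frequency-Weighted Extended Balanced Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how to choose the symmetric block-diagonal Gramians in frequency-weighted extended balanced truncation of stable discrete-time plants so that the a-priori error bound is as small as possible. We show that minimizing the sum of all the singular values, so far treated as a nonconvex problem, is convex in the inverse Gramians. For every target order $r$, a related convex program gives Gramians whose bound at order $2r$ is, up to any prescribed tolerance, no larger than the best bound at order $r$. For rational data this takes polynomial time. At order $\alpha r$ with $1<\alpha<2$, the loss is at most a factor $\alpha^2/(4(\alpha-1))$, and we prove that for multivariable plants every smaller factor is NP-hard to guarantee. The same results hold for generalized Gramians.

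## 1. Introduction

Balanced truncation comes with an error bound that is known before the reduced model is built, namely twice the sum of the discarded Hankel singular values. For an unweighted linear time-invariant plant, the standard Gramians lie below all solutions of the Lyapunov inequalities (LIs), so no other solution improves the bound. Once frequency weights or structural constraints are present, there is in general no least solution, and the Gramians have to be chosen. This paper determines how well that choice can be made in polynomial time.

Frequency-weighted (FW) balanced truncation goes back to Enns (1984). The error of his method is not bounded by any fixed multiple of the sum of the discarded singular values (Van Gestel et al., 2001). A bound is recovered by balancing block-diagonal solutions of the LIs, called generalized Gramians (Zhou et al., 1995; Oh and Kim, 2002). Sandberg (2010) enlarged the set of Gramians by means of the extended LIs of de Oliveira et al. (2002). Borja et al. (2023) studied a continuous-time version, and Anand and Sandberg (2025) developed the FW version that is our starting point. Gramians defined by linear matrix inequalities (LMIs) are also the standard tool for uncertain (Beck et al., 1996), parameter-varying (Wood et al., 1996), interconnected (Sandberg and Murray, 2009) and switched systems (Petreczky et al., 2013).

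In all these settings the bound is a nonconvex function of the Gramians. The usual remedies are to minimize their traces (Bendotti and Beck, 1999) or to optimize them alternately (Wood et al., 1996; Sandberg, 2012; Anand and Sandberg, 2025). To our knowledge, none of these heuristics has a guarantee relative to the best bound. For a stable discrete-time plant with stable weights, our contributions are as follows.

1. We show that the nonconvex problem posed by Anand and Sandberg (2025), minimizing the sum of all the singular values, is convex in the inverse Gramians. More generally, for each order $r$ we construct a convex function that lies between the bounds at orders $2r$ and $r$ (Theorem 1).
2. For rational data we obtain a polynomial-time algorithm. Up to a prescribed tolerance, its bound at order $2r$ is at most the best bound at order $r$. Its bound at order $\alpha r$, $1<\alpha<2$, is at most $\alpha^2/(4(\alpha-1))$ times that value (Theorem 2).
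3. We prove that this whole trade-off curve is optimal for multivariable plants, unless P = NP (Theorem 3).
4. We identify a source of conservatism that no choice of Gramians removes (Proposition 1). We also give one realization for all orders (Proposition 2), and extend the algorithm to other structured problems for which a feasible point is available (Proposition 3).

These results concern the a-priori bound. Minimizing the true error is a different problem, which is NP-hard already for scalar unweighted plants (Ghane and Hassibi, 2027).

Several ingredients are known. Inverting the slack variable of an LMI is a familiar step in controller synthesis. The case $r=0$ of the convexity in Theorem 1 is contained in Hiai (2013, Theorem 1.1). Our treatment of the order constraint is a perspective relaxation in the spirit of Frangioni and Gentile (2006). The hardness proof starts from a theorem of Guruswami and Lee (2018).

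*Outline:* Section 2 states the problem and Section 3 the main results. Section 4 discusses conservatism and extensions, Section 5 works out an example, and Section 6 concludes. The proofs are in the appendix.

*Notation:* We write $\succ$ and $\succeq$ for the orders on Hermitian matrices, $M^*$ for the conjugate transpose, and $\circ$ for the entrywise product. The Euclidean norm is $|x|$, the spectral norm is $\|M\|$, and $\|G\|_\infty:=\max_{|z|=1}\|G(z)\|$. Also, $(x)_+:=\max\{x,0\}$. For $n\times n$ matrices $R,N\succ0$, the numbers $\sigma_1(R,N)\ge\dots\ge\sigma_n(R,N)$ are the square roots of the eigenvalues of $RN$. Each is nondecreasing in $R$ and in $N$. Running times count bit operations.

## 2. Problem description

Let the plant $G$ have the real realization $(A,B,C,D)$ with state $x\in\mathbb R^n$. Let the weights $W_i$ and $W_o$ have real realizations $(A_i,B_i,C_i,D_i)$ and $(A_o,B_o,C_o,D_o)$, with states $x_i$ and $x_o$. The following holds throughout.

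**Assumption 1.** All eigenvalues of $A$, $A_i$ and $A_o$ lie in the open unit disc. ◁

With the state ordered as $(x_o,x_i,x)$, the FW plant $W_oGW_i$ has the matrices

$$
\tilde A=\begin{bmatrix}A_o&0&B_oC\\0&A_i&0\\0&BC_i&A\end{bmatrix},\qquad
\tilde B=\begin{bmatrix}0\\B_i\\BD_i\end{bmatrix},\qquad
\tilde C=\begin{bmatrix}C_o&0&D_oC\end{bmatrix}.\tag{1}
$$

The extended LIs are

$$
\begin{bmatrix}\tilde P&\tilde A\tilde R&\tilde B\\ \tilde R\tilde A^T&2\tilde R-\tilde P&0\\ \tilde B^T&0&I\end{bmatrix}\succ0,\qquad
\begin{bmatrix}2\tilde N-\tilde Q&\tilde N\tilde A&0\\ \tilde A^T\tilde N&\tilde Q&\tilde C^T\\0&\tilde C&I\end{bmatrix}\succ0.\tag{2}
$$

All four unknowns are real and symmetric, and

$$
\tilde R=\operatorname{diag}(R_{oi},R),\qquad \tilde N=\operatorname{diag}(N_{oi},N),\qquad R,N\in\mathbb R^{n\times n}.\tag{3}
$$

The diagonal blocks of (2) force $\tilde R,\tilde N\succ0$. We call $(R,N)$ an *extended pair* if it comes from a solution of (2)–(3). It is a *generalized pair* if one can take $\tilde P=\tilde R$ and $\tilde Q=\tilde N$. In that case (2) reduces to the ordinary LIs

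$$
\tilde R\succ\tilde A\tilde R\tilde A^T+\tilde B\tilde B^T,\qquad \tilde N\succ\tilde A^T\tilde N\tilde A+\tilde C^T\tilde C.\tag{4}
$$

Fix one of these two classes, and call its members *admissible*.

For an admissible pair, choose a balancing transformation $S$, so that

$$
S^{-1}RS^{-T}=S^TNS=\Sigma:=\operatorname{diag}(\sigma_1,\dots,\sigma_n).\tag{5}
$$

Let $G_k$ consist of the first $k$ states of $(S^{-1}AS,S^{-1}B,CS,D)$. By Anand and Sandberg (2025, Theorem 3), which rests on Sandberg (2010),

$$
\|W_o(G-G_k)W_i\|_\infty\le\gamma_k(R,N):=2\sum_{j>k}\sigma_j(R,N).\tag{6}
$$

Repeated singular values are counted with multiplicity. Ties are harmless: the LMIs are strict, so the diagonal of $\Sigma$ can be perturbed without changing $G_k$.

The object of this paper is the best bound at order $r$,

$$
\gamma_r^\star:=\inf\{\gamma_r(R,N):(R,N)\text{ admissible}\},\qquad 0\le r<n.\tag{7}
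$$

### 2.1 Standard approaches to choosing the Gramians

Anand and Sandberg (2025) pose problem (7) with $r=0$. Because its objective is nonconvex, they start from a solution of (4) and alternately reduce the nuclear norm of $RN$, requiring each new Gramian to lie below the previous one.

Two questions remain. The first is whether $\gamma_0^\star$ can be computed. The second is what to do for $r>0$, since a pair that minimizes $\gamma_0$ can be arbitrarily poor for $\gamma_r$ (Example 1).

## 3. Optimal extended balanced truncation

Introduce the inverse variables

$$
\tilde X=\tilde R^{-1}=\operatorname{diag}(X_{oi},X),\qquad \tilde Y=\tilde N^{-1}=\operatorname{diag}(Y_{oi},Y),\qquad \Pi=\tilde X\tilde P\tilde X,\qquad \Gamma=\tilde Y\tilde Q\tilde Y.
$$

Congruence with $\operatorname{diag}(\tilde X,\tilde X,I)$ and $\operatorname{diag}(\tilde Y,\tilde Y,I)$ turns (2) into

$$
\begin{bmatrix}\Pi&\tilde X\tilde A&\tilde X\tilde B\\ \tilde A^T\tilde X&2\tilde X-\Pi&0\\ \tilde B^T\tilde X&0&I\end{bmatrix}\succ0,\qquad
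\begin{bmatrix}2\tilde Y-\Gamma&\tilde A\tilde Y&0\\ \tilde Y\tilde A^T&\Gamma&\tilde Y\tilde C^T\\0&\tilde C\tilde Y&I\end{bmatrix}\succ0.\tag{8}
$$

These are again LMIs. They force $\tilde X,\tilde Y\succ0$, so the substitution is reversible. Generalized pairs correspond to the linear constraints $\Pi=\tilde X$ and $\Gamma=\tilde Y$.

We turn to the objective. For $X,Y\succ0$, write $\sigma_j=\sigma_j(X^{-1},Y^{-1})$ and define

$$
\Phi_r(X,Y):=2\min\Big\{\sum_{j=1}^n\theta_j^2\sigma_j\ :\ \theta\in[0,1]^n,\ \sum_{j=1}^n\theta_j=n-r\Big\}.\tag{9}
$$

One may read $\theta_j$ as the fraction of state $j$ that is discarded. Restricting $\theta$ to $\{0,1\}^n$ gives $\gamma_r$. Let $\tau$ be the unique number in $(0,\sigma_1]$ with

$$
\sum_{j=1}^n(1-\tau/\sigma_j)_+=r.\tag{10}
$$

For integers $k\ge r$, let

$$
\kappa(r,k):=\begin{cases}r+1,&k=r,\\[2pt] \dfrac{k^2}{4r(k-r)},&r<k<2r,\\[6pt] 1,&k\ge2r.\end{cases}\tag{11}
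$$

**Theorem 1.** *Let $0\le r<n$ and $X,Y\succ0$.*

*(a) With $\Delta=\operatorname{diag}(c_1^2,\dots,c_n^2)$,*

$$
\Phi_r(X,Y)=\max_{c,\,T}\Big\{4\sum_{j>r}c_j-\operatorname{tr}(\Delta T^TXT)-\operatorname{tr}(\Delta T^{-1}YT^{-T})\Big\},\tag{12}
$$

*where $c_1\ge\dots\ge c_n\ge0$ and $T$ is invertible. The maximum is attained at $c_j=\min\{\sigma_j,\tau\}$ and $T=S$, the balancing transformation of $(X^{-1},Y^{-1})$. In particular, $\Phi_r$ is jointly convex.*

*(b) For $r\le k\le n$,*

$$
\frac{\gamma_k(X^{-1},Y^{-1})}{\kappa(r,k)}\le\Phi_r(X,Y)\le\gamma_r(X^{-1},Y^{-1}).\tag{13}
$$

*In particular, $\gamma_{2r}\le\Phi_r\le\gamma_r$ when $2r\le n$, and $\Phi_0=\gamma_0$.* □

Thus the problem of Anand and Sandberg (2025) is exactly the minimization of the convex function $\Phi_0$ subject to the LMIs (8). All its local minima are global. For general $r$ we obtain the following method.

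---

**Algorithm 1.** FW extended balanced truncation for a target order $r$

1. Minimize $\Phi_r(X,Y)$ subject to (8), with $\tilde X,\tilde Y$ block diagonal. For generalized pairs, also impose $\Pi=\tilde X$ and $\Gamma=\tilde Y$.
2. Set $R=X^{-1}$ and $N=Y^{-1}$, and compute $S$ in (5).
3. Choose $k\ge r$. Return $G_k$ and the bound $\gamma_k(R,N)$.

---

The minimum in step 1 need not be attained, and the feasible set may be unbounded. The next result takes both facts into account and needs no conditioning or minimality assumption.

**Theorem 2.** *Let the plant and the weights have rational realizations satisfying Assumption 1. Given $0\le r<n$ and a rational $\varepsilon>0$, one can compute, in time polynomial in the bit length of the realizations and of $\varepsilon$, a rational admissible pair with $\Phi_r(R^{-1},N^{-1})\le\gamma_r^\star+\varepsilon$. For every $k$ with $r\le k\le n$, it satisfies*

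$$
\|W_o(G-G_k)W_i\|_\infty\le\gamma_k(R,N)\le\kappa(r,k)\,(\gamma_r^\star+\varepsilon).\tag{14}
$$

□

For instance, 25% more states bring the bound within a factor $25/16$ of $\gamma_r^\star$, and 50% more bring it within $9/8$. Twice as many states remove the loss.

**Remark 1.** By Theorem 1(a), one balancing step gives both the value of $\Phi_r$ and the subgradient $(-S\Delta S^T,-S^{-T}\Delta S^{-1})$. Step 1 is therefore suited to cutting-plane methods. Moreover, for any fixed $(c,T)$, minimizing the affine function in (12) subject to (8) splits into two semidefinite programs and gives a lower bound on $\gamma_r^\star$. This certifies the quality of Gramians found by any method. ◁

The factor (11) comes from an elementary estimate of one particular relaxation. Nevertheless, no polynomial-time method improves it at any ratio $k/r\in(1,2)$, unless P = NP.

**Theorem 3.** *Fix a rational $\alpha\in(1,2)$ and a number $\beta$ with*

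$$
1\le\beta<\frac{\alpha^2}{4(\alpha-1)}.
$$

*The input consists of a multivariable plant and weights with rational realizations satisfying Assumption 1, integers $r$ and $k=\alpha r<n$, and a rational $g\ge1$. It is NP-hard to distinguish between the following cases.*

- *(Y) Some generalized pair has $\gamma_r(R,N)\le g$.*
- *(N) Every extended pair has $\gamma_k(R,N)>\beta g$.*

*Consequently, unless P = NP, the factor $\kappa(r,\alpha r)$ in Theorem 2 cannot be replaced by $\beta$, for either class of pairs.* □

Taking $\beta=1$ shows that the order $2r$ cannot be lowered to $\alpha r$ for any fixed $\alpha<2$ without loss in the bound. Letting $\alpha\downarrow1$ and using $\gamma_r\ge\gamma_k$ shows that $\gamma_r^\star$ is NP-hard to approximate within any constant factor.

## 4. Discussion

We first ask what conservatism remains after the Gramians are optimized. We then consider several orders at once, and finally other classes of systems.

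### 4.1 What the Gramians see of the weights

The next result, which is also used in the proof of Theorem 3, eliminates the states of the weights.

**Proposition 1.**

*(a) Let $(R,N)$ be an extended pair and $|\zeta|=1$. There is a Hermitian matrix $M$, real if $\zeta=1$, such that*

$$
2R-\bar\zeta AR-\zeta RA^T\succ BMB^T,\qquad M\succeq W_i(z)W_i(z)^*\ \text{ whenever }\operatorname{Re}(\bar\zeta z)\ge1.\tag{15}
$$

*(b) A matrix $R\succ0$ is the plant block of a solution $\operatorname{diag}(R_{oi},R)$ of the first LI in (4) if and only if there is a real symmetric $M$ such that*

$$
R\succ ARA^T+BMB^T,\qquad M\succ W_i(z)W_i(z)^*\ \text{ whenever }|z|=1.\tag{16}
$$

*The same statements hold for $N$, with $(A,B,W_i)$ replaced by $(A^T,C^T,W_o^T)$.* □

Generalized Gramians therefore see a weight only through its constant upper bounds. For a scalar plant with scalar weights, (16) shows that their best bound is exactly $\|W_o\|_\infty\|W_i\|_\infty$ times the unweighted balanced truncation bound.

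Extended Gramians allow $M$ to vary with the frequency $\zeta$. However, $M$ must still dominate the weight on the entire half-plane tangent to the unit circle at $\zeta$. These losses belong to the block-diagonal LIs themselves. They give a partial answer to the question of Anand and Sandberg (2025) about the origin of the conservatism in their examples.

### 4.2 One realization for all orders

Algorithm 1 uses different Gramians for different target orders. Averaging their inverses gives a single realization, at a logarithmic cost.

**Proposition 2.** *Under the assumptions of Theorem 2, one can compute in polynomial time one admissible pair such that*

$$
\gamma_{4r}(R,N)\le\big(1+\lceil\log_2n\rceil\big)(\gamma_r^\star+\varepsilon)\qquad\text{for all }0\le r<n/4.
$$

□

### 4.3 Continuous time and other structures

The special form (1) enters Theorem 2 only through the construction of a first feasible point.

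Consider, more generally, finitely many rational triples $(\tilde A_l,\tilde B_l,\tilde C_l)$ of equal state dimension, together with a block-diagonal pattern. Let $\tilde R,\tilde N\succ0$ have this pattern. For each $l$, impose one of the following conditions:

- the extended LIs (2), with their own variables $\tilde P_l,\tilde Q_l$;
- the ordinary LIs (4);
- the continuous-time LIs $\tilde A_l\tilde R+\tilde R\tilde A_l^T+\tilde B_l\tilde B_l^T\prec0$ and $\tilde A_l^T\tilde N+\tilde N\tilde A_l+\tilde C_l^T\tilde C_l\prec0$.

Let $R$ and $N$ collect the diagonal blocks that are to be reduced, and define $\gamma_k$ and $\gamma_r^\star$ as before.

**Proposition 3.** *Suppose one rational solution of these inequalities is supplied with the data. Given $r$ and $\varepsilon$, one can compute in polynomial time a solution with $\gamma_k(R,N)\le\kappa(r,k)(\gamma_r^\star+\varepsilon)$ for all $k\ge r$.* □

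This includes common Gramians for switched and polytopic systems, and structured Gramians for interconnected systems. In the latter case, the program also distributes the retained states among the subsystems. It further includes the Tustin-based continuous-time method of Anand and Sandberg (2025) at a fixed rational sampling time.

## 5. Example

**Example 1.** Let $0<\delta<1$, $A=D=0$, $B=C=I_2$, and

$$
W_i(z)=W_o(z)^T=\begin{bmatrix}1\\ \delta z^{-1}\end{bmatrix}.
$$

We use generalized pairs. By Proposition 1(b), $X=R^{-1}\succ0$ is feasible exactly when

$$
X_{11}+2\delta|X_{12}|+\delta^2X_{22}<1,
$$

and likewise for $Y$. The constraints and $\Phi_r$ are unchanged when $X$ and $Y$ are exchanged, or when both are conjugated by $\operatorname{diag}(1,-1)$. By convexity we may take $X=Y=\operatorname{diag}(x_1,x_2)$ with $x_1+\delta^2x_2<1$. The optima below are limits of such points.

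Minimizing either the traces or $\gamma_0$ amounts to minimizing $1/x_1+1/x_2$. This gives

$$
R=N=(1+\delta)\operatorname{diag}(1,\delta),\qquad \gamma_1=2\delta(1+\delta).
$$

Since the traces are minimal, an iteration that only accepts smaller generalized Gramians cannot leave this point.

Algorithm 1 with $r=1$ instead minimizes $\Phi_1=2/(x_1+x_2)$. This drives $x_1\to0$ and $x_2\to\delta^{-2}$, so $\gamma_1\to2\delta^2$. By (13), this value is $\gamma_1^\star$. The true error of discarding the second state is $\delta^2$. The standard objectives thus miss the best bound by the factor $1+1/\delta$, because they spend effort on shrinking a singular value that is retained. □

## 6. Conclusions

We have shown that the choice of Gramians in FW extended balanced truncation becomes tractable in the inverse variables. The sum of all the singular values can be minimized globally, and the best bound at order $r$ can be matched at order $2r$, to any tolerance and in polynomial time. Between these two orders we determined the exact trade-off for multivariable plants, assuming P ≠ NP.

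We do not know whether the factor $r+1$ at order exactly $r$ can be improved substantially, or whether problem (7) for extended pairs is hard for scalar plants.

## Appendix A. Proof of Theorem 1

*Step 1: a dual form of (9).* Let $\theta$ be feasible in (9), and let $c_1\ge\dots\ge c_n\ge0$. The sum of the $n-r$ smallest $c_j$ is at most $\sum_j\theta_jc_j$. Hence

$$
2\sum_{j>r}c_j-\sum_j\frac{c_j^2}{\sigma_j}\le\sum_j\Big(2\theta_jc_j-\frac{c_j^2}{\sigma_j}\Big)\le\sum_j\theta_j^2\sigma_j.\tag{A.1}
$$

Now take $c_j=\min\{\sigma_j,\tau\}$ and $\theta_j=c_j/\sigma_j$. This $\theta$ is feasible by (10), and the second inequality in (A.1) becomes an equality.

Since $\sum_j(1-\theta_j)=r$, at least $r$ indices have $\theta_j<1$, and each of them has $c_j=\tau$. Thus $\sum_j(1-\theta_j)c_j=r\tau=\sum_{j\le r}c_j$, so the first inequality is also an equality. We conclude that

$$
\Phi_r(X,Y)=\max_{c_1\ge\dots\ge c_n\ge0}\Big\{4\sum_{j>r}c_j-2\sum_j\frac{c_j^2}{\sigma_j}\Big\}.\tag{A.2}
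$$

*Step 2: minimization over $T$.* We claim that for every ordered $c\ge0$ and every invertible $T$,

$$
\operatorname{tr}(\Delta T^TXT)+\operatorname{tr}(\Delta T^{-1}YT^{-T})\ge2\sum_j\frac{c_j^2}{\sigma_j}.\tag{A.3}
$$

By (5), $S^TXS=S^{-1}YS^{-T}=\Sigma^{-1}$, so equality holds at $T=S$.

Both sides of (A.3) are linear in $\Delta$, and $\Delta$ is a nonnegative combination of the matrices $\operatorname{diag}(I_m,0)$. It suffices to treat one such matrix. Write $T=SZ$, and let $V_1$ and $V_2$ be the first $m$ columns of $Z$ and $Z^{-T}$. Then $V_2^TV_1=I_m$. With $H_\pm=(V_1\pm V_2)/2$, this gives

$$
H_+^TH_+=I_m+H_-^TH_-\succeq I_m.
$$

The left side of (A.3) equals

$$
\operatorname{tr}(V_1^T\Sigma^{-1}V_1)+\operatorname{tr}(V_2^T\Sigma^{-1}V_2)=2\operatorname{tr}(\Sigma^{-1}H_+H_+^T)+2\operatorname{tr}(\Sigma^{-1}H_-H_-^T).
$$

The last term is nonnegative. All $m$ singular values of $H_+$ are at least one, so $H_+H_+^T$ dominates an orthogonal projection of rank $m$. By Ky Fan's minimum principle, $\operatorname{tr}(\Sigma^{-1}H_+H_+^T)\ge\sum_{j\le m}1/\sigma_j$. This proves (A.3).

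Equations (A.2) and (A.3) give (12). The set of pairs $(c,T)$ does not depend on $(X,Y)$, so $\Phi_r$ is a maximum of affine functions and is convex.

*Step 3: comparison with the bounds.* The choice $\theta_j=0$ for $j\le r$ and $\theta_j=1$ for $j>r$ gives $\Phi_r\le\gamma_r$.

For the other inequality, put $d_m=\sigma_m-\sigma_{m+1}\ge0$, with $\sigma_{n+1}=0$. Every feasible $\theta$ satisfies $\sum_{j\le m}\theta_j\ge(m-r)_+$. By the Cauchy–Schwarz inequality,

$$
\sum_j\theta_j^2\sigma_j=\sum_md_m\sum_{j\le m}\theta_j^2\ge\sum_md_m\frac{(m-r)_+^2}{m}.
$$

On the other hand, $\gamma_k=2\sum_md_m(m-k)_+$. It remains to check that

$$
m(m-k)\le\kappa(r,k)(m-r)^2\qquad\text{for all integers }m>k.
$$

For $k=r$, this says that $m/(m-r)\le r+1$, which holds for $m\ge r+1$. For $k\ge2r$, it follows from $m(m-2r)\le(m-r)^2$. For $r<k<2r$, apply the arithmetic–geometric mean inequality to

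$$
k(m-r)=(k-r)m+r(m-k)
$$

to obtain $k^2(m-r)^2\ge4r(k-r)\,m(m-k)$. ∎

## Appendix B. Proof of Theorem 2

We may assume $\varepsilon\le1$. Call a rational number or matrix *short* if it is computable in polynomial time from the input. Let $\xi$ be the vector of free entries of $(\tilde X,\Pi,\tilde Y,\Gamma)$. Let $\mathcal F(\xi)$ be the block-diagonal matrix formed by $\tilde X$, $\tilde Y$ and the two matrices in (8). It is affine in $\xi$.

We use the following result (Grötschel et al., 1988, Section 4.3). Suppose a compact convex set is given by a weak membership oracle, together with a ball that it contains and a ball that contains it. Then the weak linear optimization problem over this set is solvable in oracle-polynomial time.

*Step 1: a feasible point.* We follow the existence proof of Anand and Sandberg (2025, Theorem 1). In the order $(x_i,x,x_o)$, the matrix $\tilde A$ is block lower triangular, with Schur stable diagonal blocks $A_1,A_2,A_3$. Solve the linear equations $P_l-A_lP_lA_l^T=I$, and put

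$$
\tilde R_0=\operatorname{diag}(\lambda_1P_1,\lambda_2P_2,\lambda_3P_3).
$$

Consider the leading $l\times l$ block submatrix of $\tilde R_0-\tilde A\tilde R_0\tilde A^T-\tilde B\tilde B^T$. It depends only on $\lambda_1,\dots,\lambda_l$, and $\lambda_l$ enters it only as $\lambda_lI$ in its last diagonal block. Successive Schur complements therefore give short $\lambda_1,\lambda_2,\lambda_3>0$ for which the first LI in (4) holds.

The matrix $\tilde N_0$ is found in the same way. Let $\xi_0$ be the resulting short feasible point, with $\tilde P_0=\tilde R_0$ and $\tilde Q_0=\tilde N_0$. Choose a short $h\ge\max\{1,\|R_0\|,\|N_0\|\}$, and put $\delta=\varepsilon/(32nh)$. Note that $\gamma_r^\star\le2nh$.

*Step 2: a bounded near-optimal point.* We use that the constraints are convex both in the original and in the inverse variables. Take a feasible $\xi$ whose pair has $\gamma_r\le\gamma_r^\star+\delta$, and let $\xi_1=(1-\delta)\xi+\delta\xi_0$. Then

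$$
R_1\preceq R/(1-\delta),\qquad R_1\preceq R_0/\delta,
$$

and likewise for $N_1$. In particular, $\gamma_r(R_1,N_1)\le(\gamma_r^\star+\delta)/(1-\delta)$.

Next average this solution with the initial one in the original variables, with weights $1-\delta^3$ and $\delta^3$. Let $\xi_2$ denote the inverse variables of the result. We have $R_2\preceq R_1+\delta^3R_0$ and $N_2\preceq N_1+\delta^3N_0$. The numbers $\sigma_j(R,N)$ are the singular values of $R^{1/2}N^{1/2}$, and $\|M_1^{1/2}-M_2^{1/2}\|\le\|M_1-M_2\|^{1/2}$ for $M_1,M_2\succeq0$. Since $\|R_1\|,\|N_1\|\le h/\delta$, it follows that

$$
\sigma_j(R_2,N_2)\le\sigma_j(R_1,N_1)+(2\delta+\delta^3)h.
$$

Moreover, $0\prec\tilde X_2\preceq\delta^{-3}\tilde X_0$ and $0\prec\Pi_2\prec2\tilde X_2$, and similarly for $\tilde Y_2$ and $\Gamma_2$. Hence $|\xi_2-\xi_0|\le\varrho$ for a short $\varrho\ge1$ that does not depend on $\xi$.

Define the compact convex set

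$$
\mathcal K=\{\xi:\ \mathcal F(\xi)\succeq\delta\mathcal F(\xi_0),\ |\xi-\xi_0|\le\varrho\}.
$$

All its points satisfy (8) strictly. It contains $(1-\delta)\xi_2+\delta\xi_0$, and at that point

$$
\Phi_r\le\gamma_r\le\frac{\gamma_r^\star+7nh\delta}{(1-\delta)^2}\le\gamma_r^\star+16nh\delta=\gamma_r^\star+\varepsilon/2.
$$

*Step 3: minimization.* The matrix $\mathcal F(\xi_0)$ is short and positive definite, so $\mathcal K$ contains a ball of short radius around $\xi_0$. On $\mathcal K$ we have $X\succeq\delta X_0$ and $Y\succeq\delta Y_0$, and hence $\Phi_r\le\bar t:=2nh/\delta$. By Theorem 1, the set

$$
\mathcal E=\{(\xi,t):\ \xi\in\mathcal K,\ \Phi_r(X,Y)\le t\le\bar t+2\}
$$

is convex. It lies between two balls of short radii centred at $(\xi_0,\bar t+1)$.

Membership of a rational point in $\mathcal K$ is decidable exactly in polynomial time. The $\sigma_j$ can be approximated in time polynomial in the number of bits required. By (9), $\Phi_r$ is 2-Lipschitz in $(\sigma_j)$ for the $\ell_1$ norm, and for rational $\sigma_j$ it is evaluated exactly by solving the piecewise linear equation (10). This gives a weak membership oracle for $\mathcal E$.

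Now minimize $t$ over $\mathcal E$ by the cited result, with accuracy $\varepsilon'$. Weak optimization returns a point within $\varepsilon'$ of $\mathcal E$ that is $\varepsilon'$-optimal relative to the $\varepsilon'$-interior of $\mathcal E$. Let $\varrho_0$ be the radius of the inner ball. Moving a fraction $\varepsilon'/\varrho_0$ of the way towards the centre takes the returned point into $\mathcal E$, and takes any point of $\mathcal E$ into the $\varepsilon'$-interior. A sufficiently small short $\varepsilon'$ therefore yields a rational point of $\mathcal K$ with

$$
\Phi_r\le\min_{\mathcal K}\Phi_r+\varepsilon/2\le\gamma_r^\star+\varepsilon.
$$

Inequality (14) follows from (6) and (13). Every step preserves the additional equalities that define generalized pairs, so the proof covers both classes. ∎

## Appendix C. Proof of Theorem 3

We use the following theorem of Guruswami and Lee (2018). Fix integers $q,\ell\ge2$ and a number $\eta>0$. For a hypergraph on $n$ vertices whose edges all have $d=q\ell$ vertices, it is NP-hard to distinguish between these two cases.

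- (Y′) There is a colouring with $q$ colours in which every edge has at least $\ell-1$ vertices of each colour.
- (N′) Every set of at least $\eta n$ vertices contains an edge.

Vertex weights, if present, are removed in the usual way by duplicating vertices.

*Step 1: parameters.* Write $\rho:=(2-\alpha)/\alpha=p/q$ with integers $1\le p<q$. Then

$$
\frac{1-\alpha\rho}{(1-\rho)^2}=\frac{\alpha^2}{4(\alpha-1)}>\beta.
$$

We can therefore fix a rational $\eta\in(0,1/10)$ such that

$$
\frac{(1-\alpha\rho-2\eta)(1-5\eta)(1-7\eta)^2}{(1-\rho)(1-\rho+2\eta)(1+\eta)(1+4\eta)^2}>\beta.\tag{C.1}
$$

Fix an integer $\ell\ge1/\eta$. Taking disjoint copies of the hypergraph preserves (Y′) and (N′), so we may assume that $r:=\rho n$ and $k:=\alpha\rho n$ are integers. Set

$$
\mu=(1+4\eta)^2(1-\rho+2\eta)d,\qquad g=2(n-r)(1+\eta)\mu.
$$

Then $g\ge1$ and $k=(2-\alpha)n<n$.

*Step 2: the plant and the weights.* The plant has one state for each vertex, with widely separated time scales:

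$$
B=C=\operatorname{diag}(\eta,\eta^2,\dots,\eta^n),\qquad \Lambda=B^2/2,\qquad A=I-\Lambda,\qquad D=0.
$$

Let $b_1,\dots,b_J$ list all vectors in $\{0,\pm1\}^n$ whose support is an edge. There are $2^d$ of them for each edge. With $s=(z-1)/(z+1)$ and $s_l=\eta^{4l}$, define

$$
\varphi_l(z)=\frac{s}{s+\eta s_l}\cdot\frac{s_l}{\eta s+s_l},\qquad W_i(z)=\sum_{l=1}^Jb_l\varphi_l(z),\qquad W_o=W_i^T.
$$

Each $\varphi_l$ is proper in $z$ and has two poles in $(0,1)$. A parallel connection realizes $W_i$ with $2J$ states. Since $d$ and $\eta$ are constants, the construction takes polynomial time. Assumption 1 holds.

For $|z|\ge1$ we have $\operatorname{Re}s\ge0$. With $u_l=|s|/s_l$, this gives

$$
|\varphi_l(z)|\le\min\{1,\ u_l/\eta,\ 1/(\eta u_l)\}.
$$

At $z=\pm1$ all the $\varphi_l$ vanish. Otherwise the $u_l$ form a geometric sequence with ratio $\eta^{-4}$, so at most one of them lies in $[\eta^2,\eta^{-2})$. The remaining terms sum to at most $2\eta/(1-\eta^4)$. Hence

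$$
\sum_l|\varphi_l(z)|\le1+3\eta\qquad\text{for }|z|\ge1.\tag{C.2}
$$

At the real point $z_l=(1+s_l)/(1-s_l)>1$ we have $\varphi_l(z_l)=(1+\eta)^{-2}\ge1-2\eta$. Also $|b_l^Tb_{l'}|\le d=b_l^Tb_l$ for all $l'$. Therefore

$$
b_l^TW_i(z_l)\ge d\Big(2\varphi_l(z_l)-\sum_{l'}|\varphi_{l'}(z_l)|\Big)\ge d(1-7\eta).\tag{C.3}
$$

*Step 3: (Y′) implies (Y).* Let $U$ be the union of the $p$ smallest colour classes, so that $|U|\le r$. Every edge has at most $d-p(\ell-1)\le(1-\rho+\eta)d$ vertices outside $U$.

Let $M$ be diagonal, with entries $\mu/\eta$ on $U$ and $\mu$ elsewhere. For every $l$,

$$
b_l^TM^{-1}b_l\le(1-\rho+2\eta)d/\mu=(1+4\eta)^{-2}.
$$

By (C.2), $|M^{-1/2}W_i(z)|<1$ on the unit circle, so $M\succ W_i(z)W_i(z)^*$ there. Put $R=(1+\eta)M$. All the matrices involved are diagonal and $\Lambda\preceq(\eta^2/2)I$, so

$$
R-ARA^T-BMB^T=M\Lambda\big(2\eta I-(1+\eta)\Lambda\big)\succ0.
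$$

By Proposition 1(b) and the symmetry of the data, $(R,R)$ is a generalized pair. Its $n-r$ smallest singular values all equal $(1+\eta)\mu$. Hence $\gamma_r(R,R)=g$.

*Step 4: (N′) implies (N).* Let $(R,N)$ be any extended pair. The Gramians need not be diagonal, but the separated time scales force diagonal lower bounds on them.

Proposition 1(a) with $\zeta=1$ gives a real symmetric matrix $M$ such that

$$
\Lambda R+R\Lambda\succ BMB,\qquad M\succeq W_i(z_l)W_i(z_l)^T\quad\text{for all }l.
$$

In particular, $M\succeq0$. Since $\Lambda\succ0$, the matrix $R$ dominates the solution of the corresponding Lyapunov equation. That is,

$$
R\succeq\Omega\circ M,\qquad \Omega_{vw}=\frac{2\eta^{v+w}}{\eta^{2v}+\eta^{2w}}.
$$

The diagonal entries of $\Omega$ equal one, and $0<\Omega_{vw}\le2\eta^{|v-w|}$. The off-diagonal entries in each row thus sum to at most $4\eta/(1-\eta)\le5\eta$, which gives $\Omega\succeq(1-5\eta)I$. By the Schur product theorem,

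$$
R\succeq(1-5\eta)\operatorname{diag}(M_{11},\dots,M_{nn}).\tag{C.4}
$$

By (C.3), $b_l^TMb_l\ge d^2(1-7\eta)^2$ for every $l$. Averaging over the $2^d$ sign vectors of an edge $e$ cancels the off-diagonal terms and gives

$$
\sum_{v\in e}M_{vv}\ge d^2(1-7\eta)^2.
$$

So the set of vertices with $M_{vv}<d(1-7\eta)^2$ contains no edge. By (N′), it has fewer than $\eta n$ elements.

The same argument applies to $N$. Hence $R$ and $N$ dominate diagonal matrices whose entries are both at least $(1-5\eta)(1-7\eta)^2d$ on a common set of at least $(1-2\eta)n$ vertices. By monotonicity, at least that many of the $\sigma_j(R,N)$ reach this value. Therefore

$$
\gamma_k(R,N)\ge2n(1-2\eta-\alpha\rho)(1-5\eta)(1-7\eta)^2d>\beta g,
$$

where the last inequality is (C.1). This proves NP-hardness.

For the final assertion, apply this result with some $\beta'$ strictly between $\beta$ and $\alpha^2/(4(\alpha-1))$. Fix $\varepsilon$ with $\beta(1+\varepsilon)<\beta'$. In case (Y), $\gamma_r^\star\le g$ for both classes, so an algorithm with factor $\beta$ returns a pair with $\gamma_k\le\beta(1+\varepsilon)g$. In case (N), every pair has $\gamma_k>\beta'g$. Approximating $\gamma_k$ for the returned pair would distinguish the two cases in polynomial time. ∎

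## Appendix D. Proof of Proposition 1

It suffices to treat $R$. Indeed, exchanging the first two block rows and columns of the second LMI in (2) gives the first LMI for $(\tilde A^T,\tilde C^T)$. After $x_i$ and $x_o$ are exchanged, these matrices have the form (1) for the plant $G^T$ with input weight $W_o^T$.

*(a)* Multiply the first LMI in (2) by $[\,I\ \ {-\zeta I}\ \ {-\tilde B}\,]$ on the left and by its conjugate transpose on the right. This gives

$$
2\tilde R-\bar\zeta\tilde A\tilde R-\zeta\tilde R\tilde A^T-\tilde B\tilde B^T\succ0.
$$

Let $R_i\succ0$ be the diagonal block of $R_{oi}$ belonging to $x_i$. The principal submatrix for $(x_i,x)$ is

$$
\begin{bmatrix}H&-K^*B^T\\-BK&2R-\bar\zeta AR-\zeta RA^T-BD_iD_i^TB^T\end{bmatrix}\succ0,
$$

where

$$
H=2R_i-\bar\zeta A_iR_i-\zeta R_iA_i^T-B_iB_i^T,\qquad K=\bar\zeta C_iR_i+D_iB_i^T.
$$

A Schur complement gives the first inequality in (15), with $M=D_iD_i^T+KH^{-1}K^*$.

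Now let $\operatorname{Re}(\bar\zeta z)\ge1$. Then $|z|\ge1$, so $F=C_i(zI-A_i)^{-1}$ exists. Since $H\succ0$,

$$
KH^{-1}K^*\succeq KF^*+FK^*-FHF^*.
$$

Substituting $C_i=F(zI-A_i)$ into $K$ yields

$$
M\succeq(D_i+FB_i)(D_i+FB_i)^*+2\big(\operatorname{Re}(\bar\zeta z)-1\big)FR_iF^*\succeq W_i(z)W_i(z)^*.
$$

*(b)* For $R_i\succ0$, define

$$
Z=\begin{bmatrix}Z_{11}&Z_{12}\\Z_{21}&Z_{22}\end{bmatrix}:=\begin{bmatrix}A_i&B_i\\C_i&D_i\end{bmatrix}\begin{bmatrix}R_i&0\\0&I\end{bmatrix}\begin{bmatrix}A_i&B_i\\C_i&D_i\end{bmatrix}^T.
$$

The strict bounded real lemma (see Gahinet and Apkarian, 1994) states that $M\succ W_iW_i^*$ on the unit circle if and only if $Z\prec\operatorname{diag}(R_i,M)$ for some $R_i\succ0$.

For any symmetric $M$, the $(x_i,x)$ submatrix of $\tilde R-\tilde A\tilde R\tilde A^T-\tilde B\tilde B^T$ equals

$$
\begin{bmatrix}I&0\\0&B\end{bmatrix}\big(\operatorname{diag}(R_i,M)-Z\big)\begin{bmatrix}I&0\\0&B\end{bmatrix}^T+\operatorname{diag}\big(0,\ R-ARA^T-BMB^T\big).\tag{D.1}
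$$

Suppose the first LI in (4) holds. Then $R_i\succ Z_{11}$. Take

$$
M=Z_{22}+Z_{21}(R_i-Z_{11})^{-1}Z_{12}+\nu I,\qquad \nu>0.
$$

This gives $Z\prec\operatorname{diag}(R_i,M)$. For small $\nu$, the Schur complement of (D.1) also gives $R\succ ARA^T+BMB^T$. Thus (16) holds.

Conversely, suppose (16) holds, and take $R_i$ from the bounded real lemma. Both terms of (D.1) are positive semidefinite. The first is positive on vectors with $x_i\ne0$, and the second on vectors with $x\ne0$. Hence (D.1) is positive definite.

Let $P_o-A_oP_oA_o^T=I$ and $\tilde R=\operatorname{diag}(\lambda P_o,R_i,R)$. The parameter $\lambda$ enters $\tilde R-\tilde A\tilde R\tilde A^T-\tilde B\tilde B^T$ only as $\lambda I$ in the $x_o$ block. The first LI in (4) therefore holds for large $\lambda$. ∎

## Appendix E. Proofs of Propositions 2 and 3

*Proposition 2.* Apply Theorem 2 with target order $0$ and with every power of two less than $n$. This gives $L=1+\lceil\log_2n\rceil$ solutions of (8). Their average also solves (8). The corresponding pair $(R,N)$ satisfies $R\preceq LR'$ and $N\preceq LN'$ for each of the $L$ computed pairs $(R',N')$.

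Given $r<n/4$, choose a computed pair whose target order $r'$ satisfies $r\le r'\le2r$. Then

$$
\gamma_{4r}(R,N)\le L\gamma_{2r'}(R',N')\le L(\gamma_{r'}^\star+\varepsilon)\le L(\gamma_r^\star+\varepsilon).
$$

∎

*Proposition 3.* Inversion preserves every block-diagonal pattern. The discrete-time constraints become LMIs as in (8), and the continuous-time constraints become

$$
\begin{bmatrix}-\tilde X\tilde A_l-\tilde A_l^T\tilde X&\tilde X\tilde B_l\\ \tilde B_l^T\tilde X&I\end{bmatrix}\succ0,\qquad
\begin{bmatrix}-\tilde A_l\tilde Y-\tilde Y\tilde A_l^T&\tilde Y\tilde C_l^T\\ \tilde C_l\tilde Y&I\end{bmatrix}\succ0.
$$

Steps 2 and 3 of Appendix B use only two properties of the constraints. They are strict LMIs in both sets of variables, and the auxiliary variables satisfy $0\prec\Pi_l\prec2\tilde X$ and $0\prec\Gamma_l\prec2\tilde Y$. Both properties hold here, and the supplied solution replaces Step 1. Theorem 1(b) completes the proof. ∎
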